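# On the Convergence Rate of Uncertain MDP Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gracia and Lahijanian proved that uncertain MDP (UMDP) abstractions with vanishing ambiguity are asymptotically optimal for each fixed LTL$_f$ formula and horizon. We quantify this convergence under their assumptions: finitely many actions, Lipschitz dynamics, a bounded transition density, and a compact safe set whose regions have null boundaries. For every sound abstraction we bound the gap between the upper and lower satisfaction probabilities. The bound is independent of the formula and linear in the horizon $T$, although the dynamics may be expanding and the density discontinuous. For a fixed system with regular regions, such as polytopes, the gap is $O(T\sqrt{\phi+\eta})$, where $\phi$ is the ambiguity diameter and $\eta$ the partition size. For set-valued MDPs it is $O(T\eta)$. Both orders are attained. Their constant depends on the fine structure of the system, and we prove that this is unavoidable. For regular regions we also obtain a fully explicit bound $O(T(\phi+\eta)^{1/N})$. With the dimension, the number of actions and the Lipschitz constant fixed, $N$ is of the order of the density bound times the safe volume. A family of five-dimensional systems shows that this order is optimal.

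## I. Introduction

Abstraction-based synthesis replaces a continuous stochastic system by a finite *uncertain MDP* (UMDP). It returns a controller and an interval that contains both the satisfaction probability of that controller and the optimal one. Gracia and Lahijanian [1, Theorem 1] showed that this interval shrinks to a point under refinement, provided that the Wasserstein diameter of the ambiguity sets tends to zero. They later extended this guarantee to data-driven abstractions [2]. Their theorem treats one formula and one horizon at a time and gives no rate. Its proof passes a modulus of continuity through the dynamics at each step, so it allows the required number of cells to grow exponentially with the horizon. This leads to the question: *how fine must an abstraction be to certify a given accuracy over a long horizon?*

Known answers need additional structure. If the transition density is Lipschitz in the current state, or the kernel is Lipschitz in total variation, then errors of order $T\eta$ are classical, where $T$ is the horizon and $\eta$ the partition size [3]–[6]. The assumptions of [1] do not imply this regularity. These estimates also compare transition probabilities cell by cell, which a small Wasserstein diameter does not allow. A second line of work assumes Lipschitz continuity in the Wasserstein distance, together with Lipschitz rewards [7]–[10]. The resulting estimates contain sums $\sum_{j<T}L_f^j$ of powers of the Lipschitz constant, which are controlled by contraction or discounting. Neither approach gives a bound of order $T\eta$ for $x_{t+1}=2x_t+w_t$ with $w_t$ uniform on a Cantor set of positive measure, a system covered by [1].

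We show that a bounded density already prevents exponential growth. Our contributions are the following.

1. Under the assumptions of [1], we prove two gap bounds that are linear in $T$ and uniform over all formulas (Theorem 1). One has fully explicit constants. Each implies [1, Theorem 1]. For a fixed formula, the lower bound and the controller's performance converge uniformly over all horizons (Corollary 2).
2. For a fixed system with regular regions, we obtain the rate $T\sqrt{\phi+\eta}$ for general UMDPs and $T\eta$ for the set-valued MDPs (SMDPs) of [11]. Both are attained (Corollary 1, Theorems 2 and 3). In particular, $O((T/\varepsilon)^n)$ cells suffice for accuracy $\varepsilon$ in dimension $n$.
3. We show that the constants in these two rates cannot be bounded in terms of the constants in the assumptions and the regions alone. The same examples show that the exponent in the explicit bound has the optimal order in the product of the density bound and the safe volume (Theorem 4).

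The main tool is a gradient inequality of Doeblin–Fortet type [12]. The use of noise to obtain such inequalities for non-contracting dynamics is familiar from Hairer and Mattingly [13]. Here the inequality follows from square integrability of a derivative kernel. The explicit bound uses an energy pigeonhole argument over scales, in the manner of Bourgain [14]. Our treatment of region boundaries follows the coupling argument of [1, Lemma 3].

## II. Basic Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $B(y,\ell)$ for a closed ball, and $\mathcal L$ for Lebesgue measure. Boundaries are taken in $\mathbb R^n$. The $L^2$ norm of a matrix-valued function uses the Frobenius norm. For $\alpha\in[1,\infty]$, $\mathcal W_\alpha$ is the Wasserstein distance of order $\alpha$. For $\alpha=\infty$ we set $\alpha/(\alpha+1):=1$, and $t^\alpha:=0$ for $t\in[0,1]$. Gaussian smoothing at scale $\sigma>0$ is $G_\sigma h(y):=\mathbb E\,h(y+\sigma\xi)$, with $\xi$ standard normal in $\mathbb R^n$.

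## III. Problem Formulation

The setting is that of [1]. The system $\mathcal S$ evolves as
$$x_{t+1}=f(x_t,u_t,w_t),$$
where $x_t\in X\subseteq\mathbb R^n$, the action set $U$ is finite, and the $w_t$ are i.i.d. with law $P_W$ on a compact set $W\subset\mathbb R^d$. Let $\mathcal T(\cdot\mid x,u)$ be the law of $f(x,u,w_t)$. The safe set $X_{\rm safe}\subseteq X$ is partitioned into a finite family $R$ of Borel regions. The labeling $L:X\to2^{\rm AP}$ takes a constant value $L(r)$ on each $r\in R$, and the proposition $\mathfrak p_{\rm safe}$ holds exactly on $X_{\rm safe}$. The following assumptions are in force throughout.

**Assumption 1.** $X_{\rm safe}$ is compact, and $D:=\bigcup_{r\in R}\partial r$ is Lebesgue null.

**Assumption 2.** Every $\mathcal T(\cdot\mid x,u)$ has a density bounded by a common constant $\bar\tau$.

**Assumption 3.** For some $L_f>0$ and all arguments, $|f(x,u,w)-f(x',u,w')|\le L_f(|x-x'|+|w-w'|)$.

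Put
$$V:=\mathcal L(X_{\rm safe}),\qquad \beta(\ell):=\mathcal L(\{y:\operatorname{dist}(y,D)\le\ell\}).$$
Since $D$ is compact and null, $\beta(\ell)\to0$ as $\ell\to0$. We call the regions *$b$-regular* if $\beta(\ell)\le b\ell$ for $0<\ell\le1$. Finite unions of polytopes or of bounded Lipschitz domains are regular for some $b$. Regularity is assumed only where stated.

Specifications are LTL$_f$ formulas [15] of the form $\varphi=\square\mathfrak p_{\rm safe}\wedge\varphi'$. A controller $\kappa$ maps histories measurably to actions. Let $\Pr^\kappa_x[\varphi,T]$ be the probability, from $x_0=x$, that a prefix of $L(x_0)\cdots L(x_T)$ satisfies $\varphi$. Let $p_T^*(x):=\sup_\kappa\Pr_x^\kappa[\varphi,T]$.

**Problem 1.** Given $T$ and $\varepsilon>0$, find a partition size and a level of ambiguity that guarantee, for every $\varphi$, an $\varepsilon$-optimal controller and probability bounds at most $\varepsilon$ apart.

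*Overview of the Approach.* We compare the abstract value functions with smoothed surrogates and show that the Lipschitz constants of the surrogates stay bounded in time. Gradients propagate through an integral operator whose kernel is square integrable. This kernel must have little energy in some window of scales, and within that window it contracts gradients. Coarser scales are controlled because values lie in $[0,1]$. Finer scales are discarded at a small cost per step. Proofs are collected in the Appendix.

## IV. Abstraction-Based Controller Design

### A. UMDP Abstraction

Let $X_{\rm abs}:=X_{\rm safe}\cup f(X_{\rm safe},U,W)$, a compact set. An abstraction $\mathcal U$ of size $\eta>0$ partitions $X_{\rm abs}$ into finitely many Borel cells of diameter at most $2\eta$. Each cell lies in one region or outside $X_{\rm safe}$, and contains a representative point. Let $S$ be the set of representatives, and let $\rho(x)$ be the representative of the cell of $x$. Each safe $s\in S$ and each $u\in U$ have a closed set $\Gamma_{s,u}$ of distributions on $S$.

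**Definition 1 (Soundness).** $\mathcal U$ is *sound* if, for all $x\in X_{\rm safe}$ and $u\in U$, the image of $\mathcal T(\cdot\mid x,u)$ under $\rho$ lies in $\Gamma_{\rho(x),u}$.

**Definition 2 (Resolution).** Let $\phi_\alpha$ be the largest $\mathcal W_\alpha$-diameter of the sets $\Gamma_{s,u}$. The *resolution* of $\mathcal U$ is $\Delta_\alpha:=\phi_\alpha+2\eta$.

The ambiguity diameter of [1] is $\phi=\phi_1$. For a sound abstraction, the triangle inequality gives
$$\mathcal W_\alpha\big(\gamma,\mathcal T(\cdot\mid x,u)\big)\le\Delta_\alpha\qquad(x\in X_{\rm safe},\ \gamma\in\Gamma_{\rho(x),u}).\tag{1}$$

### B. Robust Dynamic Programming

Let $(Z,z_{\rm init},2^{\rm AP},\delta,Z_{\rm acc})$ be a deterministic finite automaton for $\varphi$. For a function $v$ defined on $X_{\rm safe}\times Z$, put $v^z(y):=v(y,\delta(z,L(y)))$ for $y\in X_{\rm safe}$, and $v^z(y):=0$ otherwise.

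The sequences $v_k,\underline v_k,\overline v_k$ start from $\mathbf 1_{Z_{\rm acc}}(z)$ and equal $1$ whenever $z\in Z_{\rm acc}$. For other $z$,
$$
\begin{aligned}
v_{k+1}(x,z)&=\max_u\int v_k^z\,d\mathcal T(\cdot\mid x,u),\\
\underline v_{k+1}(x,z)&=\max_u\min_{\gamma\in\Gamma_{\rho(x),u}}\int\underline v_k^z\,d\gamma,\\
\overline v_{k+1}(x,z)&=\max_u\max_{\gamma\in\Gamma_{\rho(x),u}}\int\overline v_k^z\,d\gamma .
\end{aligned}
$$
Set $\underline p_T:=\underline v_T^{z_{\rm init}}$ and $\overline p_T:=\overline v_T^{z_{\rm init}}$. Both are constant on cells. Let $\kappa_T$ be the controller that tracks the automaton and, at time $t$, plays a maximizer in the definition of $\underline v_{T-t}$.

**Proposition 1** ([1, Proposition 1]). *We have $p_T^*=v_T^{z_{\rm init}}$. If $\mathcal U$ is sound, then for all $x$,*
$$\underline p_T(x)\le\Pr\nolimits_x^{\kappa_T}[\varphi,T]\le p_T^*(x)\le\overline p_T(x).$$

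Problem 1 therefore reduces to bounding
$$\operatorname{gap}(\mathcal U,\varphi,T):=\sup_x\big(\overline p_T(x)-\underline p_T(x)\big).$$

## V. Rates for Near-Optimal Control

Four lemmas lead to the main theorem. They use the constants
$$
\begin{aligned}
\lambda&:=2(n+1)L_f,&\Lambda&:=3n|U|\lambda^2\bar\tau V,\\
N&:=\max\{2,\lceil4\Lambda\rceil\},&C&:=1+\lambda(1+2\sqrt\Lambda+2\bar\tau V).
\end{aligned}
$$
The first lemma extends the dynamics to $\mathbb R^n$ and describes their action on gradients. It does not differentiate the density.

**Lemma 1.** *For each $u$ there are a Markov operator $P_u$ on $\mathbb R^n$ and a Borel function $M_u:\mathbb R^n\times\mathbb R^n\to\mathbb R^{n\times n}$ with the following properties.*

*(a) $P_uh(x)=\int h\,d\mathcal T(\cdot\mid x,u)$ for $x\in X_{\rm safe}$.*

*(b) $\|M_u(x,y)\|\le3\lambda\bar\tau$ and $\int\|M_u(x,y)\|\,dy\le\lambda$.*

*(c) If $h\in C^1(\mathbb R^n)$ and $\nabla h$ are bounded, then $P_uh$ is Lipschitz and, for almost every $x$,*
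$$\nabla P_uh(x)=\int M_u(x,y)\nabla h(y)\,dy.$$

For $0<\sigma'<\sigma$, define
$$E_{\sigma',\sigma}(x):=\Big(\sum_u\big\|(G_{\sigma'}-G_\sigma)M_u(x,\cdot)\big\|_{L^2(\mathbb R^n)}^2\Big)^{1/2}.$$
Call the window $(\sigma',\sigma)$ *quiet* if $\|E_{\sigma',\sigma}\|_{L^2(X_{\rm safe})}\le1/2$. The next lemma gives two ways to find quiet windows.

**Lemma 2.** *For every window and every $x$, $VE_{\sigma',\sigma}(x)^2\le\Lambda$. Moreover:*

*(a) There is $\sigma_*>0$, depending only on $f$, $P_W$, $L_f$ and $X_{\rm safe}$, such that $(\sigma',\sigma_*)$ is quiet for all $0<\sigma'<\sigma_*$.*

*(b) For any $\sigma_0>\dots>\sigma_N>0$, some window $(\sigma_{j+1},\sigma_j)$ is quiet.*

Fix a quiet window $(\sigma',\sigma)$ and a width $\ell>0$. Let $\chi_r(y):=\min\{1,\operatorname{dist}(y,\mathbb R^n\setminus r)/\ell\}$. We define *surrogates* $g_k:\mathbb R^n\times Z\to[0,1]$ by $g_0(x,z):=\mathbf 1_{Z_{\rm acc}}(z)$ and
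$$
\begin{aligned}
h_{k,z}(y)&:=\sum_{r\in R}\chi_r(y)\,g_k\big(y,\delta(z,L(r))\big),\\
g_{k+1}(x,z)&:=\begin{cases}1,&z\in Z_{\rm acc},\\ \max_uP_uG_{\sigma'}h_{k,z}(x),&z\notin Z_{\rm acc}.\end{cases}
\end{aligned}
$$
They serve only in the analysis. Their regularity is independent of both $k$ and the automaton.

**Lemma 3.** *Let $a:=\lambda(1/\sigma+6\bar\tau\beta(\ell)/\ell)$. For all $k$ and $z$, the function $g_k(\cdot,z)$ is $a(1+2\sqrt\Lambda)$-Lipschitz, and $\|\nabla h_{k,z}\|_{L^1}\le2aV+\beta(\ell)/\ell$.*

Consequently, each step of dynamic programming adds at most a fixed error.

**Lemma 4.** *Let $\mathcal U$ be sound, let $\alpha\in[1,\infty]$, and suppose that $\mu:=\max\{\Delta_\alpha,\sigma'\}\le\ell$. Then $|\underline v_k-g_k|\le k\epsilon$ and $|\overline v_k-g_k|\le k\epsilon$ on $X_{\rm safe}\times Z$, where*
$$\epsilon:=(C-1)\frac\mu\sigma+6C\bar\tau\beta(\ell)+\Big(\frac{\Delta_\alpha}\ell\Big)^\alpha.$$

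**Theorem 1 (Rate of Convergence).** *Under Assumptions 1–3, the following bounds hold for every sound abstraction $\mathcal U$, every formula $\varphi$ and every horizon $T$.*

*(i) For all $\alpha\in[1,\infty]$ and $\ell\ge\Delta_\alpha$, with $\sigma_*$ from Lemma 2,*
$$\operatorname{gap}(\mathcal U,\varphi,T)\le2T\Big[\frac{C\Delta_\alpha}{\sigma_*}+6C\bar\tau\beta(\ell)+\Big(\frac{\Delta_\alpha}\ell\Big)^\alpha\Big].$$

*(ii) If $\Delta_1<1$, then*
$$\operatorname{gap}(\mathcal U,\varphi,T)\le2CT\Big[\Delta_1^{1/N}+6\bar\tau\beta\big(\Delta_1^{1/N}\big)\Big].$$

Vanishing ambiguity means that $\Delta_1\to0$ as $\eta\to0$. Part (ii), or part (i) with $\alpha=1$ and $\ell=\sqrt{\Delta_1}$, then gives [1, Theorem 1], uniformly over all formulas. For regular regions, part (ii) is $O(T\Delta_1^{1/N})$ and part (i) takes the following form.

**Corollary 1.** *Suppose that the regions are $b$-regular, and let $K:=2(C/\sigma_*+6C\bar\tau b+1)$. For every $\alpha\in[1,\infty]$, every sound $\mathcal U$ with $\Delta_\alpha\le1$, and all $\varphi$ and $T$,*
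$$\operatorname{gap}(\mathcal U,\varphi,T)\le KT\Delta_\alpha^{\alpha/(\alpha+1)}.$$

The lower bound and the controller also converge without any restriction on the horizon. Let $p_\infty^*:=\sup_Tp_T^*$, which is the optimal probability of satisfying $\varphi$ with no deadline.

**Corollary 2 (Unbounded Horizon).** *Fix $\varphi$ and a sequence of sound abstractions with $\Delta_1\to0$. Then $\sup_T\sup_x(p_T^*(x)-\underline p_T(x))\to0$. Moreover, for every $\varepsilon>0$ there is $T_0$ such that all sufficiently late abstractions satisfy $\Pr_x^{\kappa_{T_0}}[\varphi,T_0]\ge p_\infty^*(x)-\varepsilon$ for all $x$.*

**Remark 1.** Corollary 2 has no counterpart for $\overline p_T$, as Theorem 3 shows. Our constants describe orders of growth and have not been optimized. In practice the computed gap remains the natural stopping criterion, and Theorem 1 bounds how far refinement must go before it is met.

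## VI. Set-Valued MDP Abstractions

The SMDP of [11, Definition 6] also partitions $W$ into finitely many Borel cells $c$ of diameter at most $2\eta$. The cluster of $(s,u,c)$ consists of the representatives of the state cells that meet $f(\rho^{-1}(s),u,c)$. The set $\Gamma_{s,u}$ consists of the mixtures $\sum_cP_W(c)\theta_c$, where each $\theta_c$ is a distribution on the cluster of $(s,u,c)$. This abstraction is sound [11, Theorem 1].

**Theorem 2.** *Every such SMDP satisfies $\Delta_1\le\Delta_\infty\le(4L_f+6)\eta$. Suppose that the regions are $b$-regular, $T\ge1$ and $0<\varepsilon<1$. Then the gap is at most $\varepsilon$ for every formula whenever*
$$(4L_f+6)\eta\le\frac\varepsilon{KT}\qquad\text{or}\qquad(4L_f+6)\eta\le\Big(\frac\varepsilon{2CT(1+6\bar\tau b)}\Big)^N.$$
*In particular, for a fixed system with regular regions, $O((T/\varepsilon)^n)$ abstract states suffice.*

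For such a system, the refinement algorithm of [1], run with SMDPs and $\eta_i=2^{-i}$, stops after at most $\log_2(T/\varepsilon)+O(1)$ iterations. The $O(1)$ term does not depend on the formula.

## VII. Tightness of the Bounds

Two examples show the limits of these results. The first attains the rates of Corollary 1 and Theorem 2, jointly in the horizon and the resolution.

**Theorem 3.** *There are a scalar system satisfying Assumptions 1–3, with one action and two interval regions, and a reach-avoid formula $\varphi$ such that:*

*(i) For every $\alpha\in[1,\infty]$, there are sound abstractions with arbitrarily small $\Delta_\alpha$ and $\operatorname{gap}(\mathcal U,\varphi,T)\ge\frac1{10}\min\{1,T\Delta_\alpha^{\alpha/(\alpha+1)}\}$ for all $T$.*

*(ii) There are SMDPs with arbitrarily small $\eta$ and $\operatorname{gap}(\mathcal U,\varphi,T)\ge\frac12\min\{1,2T\eta\}$ for all $T$.*

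The second example concerns the difference between the two parts of Theorem 1. Part (i) has the better exponent but involves $\sigma_*$. Part (ii) uses only $n$, $|U|$, $L_f$, $\bar\tau$ and the regions. A bound with both features is impossible.

**Theorem 4.** *For all integers $m\ge1$ and $q\ge2$ there are a system $\mathcal S_{m,q}$, a formula $\varphi_{m,q}$ and a horizon $T_{m,q}$ with the following properties. The system satisfies Assumptions 1–3 with $n=|U|=5$, $L_f=35$, $\bar\tau=1$ and $V=5\cdot17^3(2m+1)$. Its regions are ten boxes that do not depend on $q$. For fixed $m$, $T_{m,q}=O(q^2\log q)$. Moreover:*

*(i) Every sound abstraction with convex cells and $\operatorname{gap}(\mathcal U,\varphi_{m,q},T_{m,q})<1/2$ has at least $2q^m$ cells.*

*(ii) Fix $m$ and constants $C',\vartheta>0$. If $\operatorname{gap}(\mathcal U,\varphi,T)\le C'T\Delta_\infty^\vartheta$ for all $q$, all SMDPs $\mathcal U$ of $\mathcal S_{m,q}$, and all $\varphi$ and $T$, then $\vartheta\le2/m$.*

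On this family $N=\Theta(m)$, so the best uniform exponent lies between $1/N$ and $2/m$. It is therefore $\Theta(1/(\bar\tau V))$. The formula in Theorem 4 depends on $q$, and we do not claim the same lower bound for a single fixed formula.

## Appendix: Proofs

### Proof of Lemma 1

The restriction of $f(\cdot,u,\cdot)$ to $X_{\rm safe}\times W$ is $2L_f$-Lipschitz for the Euclidean norm. By Kirszbraun's theorem it has a $2L_f$-Lipschitz extension $\tilde f:\mathbb R^{n+d}\to\mathbb R^n$. Let $\zeta$ be uniform on $B(0,1)$ and independent of $w\sim P_W$. Define
$$F(x):=\tilde f(x,w)+2nL_f\operatorname{dist}(x,X_{\rm safe})\,\zeta,\qquad P_uh(x):=\mathbb E\,h(F(x)).$$
Every realization of $F$ is $\lambda$-Lipschitz, and (a) holds.

We claim that $F(x)$ has a density bounded by $3\bar\tau$. For $x\in X_{\rm safe}$ this follows from Assumption 2. Otherwise, let $x'$ be a nearest point of $X_{\rm safe}$, and put $t:=2nL_f|x-x'|>0$. Since $|\tilde f(x,w)-f(x',u,w)|\le t/n$, the density at $y$ is
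$$\frac{\Pr[|\tilde f(x,w)-y|\le t]}{\mathcal L(B(0,t))}\le\frac{\mathcal T(B(y,t+t/n)\mid x',u)}{\mathcal L(B(0,t))}\le\bar\tau\Big(1+\frac1n\Big)^n\le3\bar\tau.$$

By the theorems of Rademacher and Fubini, for $x$ outside a Borel null set the derivative $F'(x)$ exists almost surely, with $\|F'(x)\|\le\lambda$. For such $x$, consider the matrix-valued measure
$$\mathfrak m_x(A):=\mathbb E\big[F'(x)^\top\mathbf 1_A(F(x))\big].$$
It satisfies $\|\mathfrak m_x(A)\|\le\lambda\Pr[F(x)\in A]$. Define $M_u(x,y)$ as the limit of $\mathfrak m_x(B(y,1/j))/\mathcal L(B(0,1/j))$ as $j\to\infty$. Set it to zero where the limit does not exist or $x$ is exceptional. This function is jointly Borel. By Lebesgue differentiation, $M_u(x,\cdot)$ is a density of $\mathfrak m_x$ and satisfies (b).

For $h$ as in (c), $P_uh$ is Lipschitz because $F$ is. Dominated convergence gives
$$\nabla P_uh(x)=\mathbb E\big[F'(x)^\top\nabla h(F(x))\big]=\int M_u(x,y)\nabla h(y)\,dy$$
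at every non-exceptional $x$. ∎

### Proof of Lemma 2

The squared Frobenius norm is at most $n$ times the squared operator norm. Hence Lemma 1(b) gives
$$\sum_u\|M_u(x,\cdot)\|_{L^2}^2\le3n|U|\lambda^2\bar\tau.\tag{2}$$
The Fourier multiplier of $G_\sigma$ is $\widehat G_\sigma(\omega)=e^{-\sigma^2|\omega|^2/2}$, and
$$0\le\widehat G_{\sigma'}-\widehat G_\sigma\le1-\widehat G_\sigma\le1.$$
Plancherel's theorem and (2) give $VE_{\sigma',\sigma}(x)^2\le\Lambda$.

For (a), let $\widehat M_u$ be the unitary Fourier transform of $M_u$ in its second variable. For all $\sigma'<\sigma$,
$$\|E_{\sigma',\sigma}\|_{L^2(X_{\rm safe})}^2\le\sum_u\int_{X_{\rm safe}}\big\|(1-\widehat G_\sigma)\widehat M_u(x,\cdot)\big\|_{L^2}^2\,dx.$$
By (2) and dominated convergence, the right-hand side tends to zero as $\sigma\to0$.

For (b), the numbers $\widehat G_{\sigma_{j+1}}(\omega)-\widehat G_{\sigma_j}(\omega)$ are nonnegative and sum to at most $1$. Their squares also sum to at most $1$, so
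$$\sum_{j=0}^{N-1}\|E_{\sigma_{j+1},\sigma_j}\|_{L^2(X_{\rm safe})}^2\le\Lambda.$$
One of the terms is at most $\Lambda/N\le1/4$. ∎

### Proof of Lemma 3

By induction and Lemma 1(c), all $g_k(\cdot,z)$ and $h_{k,z}$ are Lipschitz. They take values in $[0,1]$ because the sets $\{\chi_r>0\}\subseteq r$ are disjoint. Define
$$H_k(x):=\max_z|\nabla g_k(x,z)|,\qquad J_k:=\|H_k\|_{L^2(X_{\rm safe})}.$$
Then $H_0=0$. We use the standard fact that the gradients of two Lipschitz functions agree almost everywhere on the set where the functions agree.

Fix $k$ and $z$. Write $h:=h_{k,z}$ and $z_r:=\delta(z,L(r))$. Almost everywhere, $\nabla h=A_1+A_2$, where
$$A_1:=\sum_r\chi_r\nabla g_k(\cdot,z_r),\qquad A_2:=\sum_rg_k(\cdot,z_r)\nabla\chi_r.$$
We have $|A_1|\le H_k\mathbf 1_{X_{\rm safe}}$, so $\|A_1\|_{L^2}\le J_k$. Also $|\nabla\chi_r|\le1/\ell$, and $\nabla\chi_r=0$ almost everywhere outside $\{0<\chi_r<1\}$. These sets are disjoint and lie within distance $\ell$ of $D$. Hence $\|A_2\|_{L^1}\le\beta(\ell)/\ell$.

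Decompose
$$\nabla G_{\sigma'}h=\nabla G_\sigma h+(G_{\sigma'}-G_\sigma)A_1+(G_{\sigma'}-G_\sigma)A_2,$$
and integrate each term against $M_u(x,\cdot)$.

- For a unit vector $e$, we have $|e\cdot\nabla G_\sigma h(y)|=\sigma^{-1}|\mathbb E[(e\cdot\xi)h(y+\sigma\xi)]|\le1/\sigma$. By Lemma 1(b), the first term contributes at most $\lambda/\sigma$.
- The operator $G_{\sigma'}-G_\sigma$ is self-adjoint on $L^2$, so it can be moved onto $M_u(x,\cdot)$. By Cauchy–Schwarz, the second term contributes at most $E_{\sigma',\sigma}(x)J_k$.
- The third term has $L^1$ norm at most $2\beta(\ell)/\ell$. By Lemma 1(b), it contributes at most $6\lambda\bar\tau\beta(\ell)/\ell$.

Lemma 1(c) now gives $|\nabla P_uG_{\sigma'}h_{k,z}|\le a+E_{\sigma',\sigma}J_k$ almost everywhere. The right-hand side depends on neither $u$ nor $z$. The gradient of a finite maximum agrees almost everywhere with the gradient of a maximizing function. Therefore
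$$H_{k+1}\le a+E_{\sigma',\sigma}J_k\quad\text{a.e. on }\mathbb R^n.\tag{3}$$

Take $L^2(X_{\rm safe})$ norms in (3). Since the window is quiet, $J_{k+1}\le a\sqrt V+J_k/2$. Thus $J_k\le2a\sqrt V$ for all $k$. Substituting this into (3) and using $VE_{\sigma',\sigma}^2\le\Lambda$ gives $H_{k+1}\le a(1+2\sqrt\Lambda)$ almost everywhere on $\mathbb R^n$. This is the Lipschitz bound. Finally,
$$\|\nabla h\|_{L^1}\le\sqrt VJ_k+\beta(\ell)/\ell\le2aV+\beta(\ell)/\ell.\qquad∎$$

### Proof of Lemma 4

Fix $k$, $z$, $u$, $x\in X_{\rm safe}$ and $\gamma\in\Gamma_{\rho(x),u}$, and write $h:=h_{k,z}$. By (1), there is a coupling of $Y\sim\mathcal T(\cdot\mid x,u)$ and $Y'\sim\gamma$ for which $|Y-Y'|$ has $L^\alpha$ norm at most $\Delta_\alpha$.

Suppose that $\operatorname{dist}(Y,D)>\ell$ and $|Y-Y'|\le\ell$. The connected set $B(Y,\ell)$ misses $D$, so it lies in one region $r$ or is disjoint from $X_{\rm safe}$. In the first case, $h(Y)=g_k(Y,z_r)$ and $g_k^z(Y')=g_k(Y',z_r)$. In the second case, both values are zero.

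By Assumption 2 and Markov's inequality, the supposition fails with probability at most $\bar\tau\beta(\ell)+(\Delta_\alpha/\ell)^\alpha$. For $\alpha=\infty$, the event $|Y-Y'|>\ell$ has probability zero, in agreement with our convention. Lemma 3 gives
$$\Big|\int g_k^z\,d\gamma-P_uh(x)\Big|\le a(1+2\sqrt\Lambda)\Delta_\alpha+\bar\tau\beta(\ell)+(\Delta_\alpha/\ell)^\alpha.\tag{4}$$

Integrating along segments gives $\|h(\cdot+\sigma'\xi)-h\|_{L^1}\le\sigma'\|\xi\cdot\nabla h\|_{L^1}$. Averaging over the Gaussian vector $\xi$ yields $\|G_{\sigma'}h-h\|_{L^1}\le\sigma'\|\nabla h\|_{L^1}$. By Assumption 2 and Lemma 3,
$$|P_uh(x)-P_uG_{\sigma'}h(x)|\le\bar\tau\sigma'\big(2aV+\beta(\ell)/\ell\big).\tag{5}$$

Since $\mu\le\ell$, we have $a\mu\le\lambda(\mu/\sigma+6\bar\tau\beta(\ell))$. The right-hand sides of (4) and (5) therefore sum to at most
$$(C-1)\big(\mu/\sigma+6\bar\tau\beta(\ell)\big)+2\bar\tau\beta(\ell)+(\Delta_\alpha/\ell)^\alpha\le\epsilon.$$

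We conclude by induction on $k$. The claim is immediate for $k=0$ and for accepting $z$. If it holds at $k$, then $\int\underline v_k^z\,d\gamma$ and $\int\overline v_k^z\,d\gamma$ are within $(k+1)\epsilon$ of $P_uG_{\sigma'}h_{k,z}(x)$, for every $u$ and $\gamma$. Taking extrema over $\gamma$ and the maximum over $u$ proves the claim at $k+1$. ∎

### Proof of Theorem 1

Whenever Lemma 4 applies, the gap is at most $2T\epsilon$.

For (i), take $\sigma=\sigma_*$ and $\sigma'=\min\{\Delta_\alpha,\sigma_*/2\}$. The window is quiet by Lemma 2(a), and $\mu=\Delta_\alpha\le\ell$.

For (ii), put $\theta:=\Delta_1^{1/N}<1$. By Lemma 2(b), the window $(\theta^{j+1},\theta^j)$ is quiet for some $0\le j<N$. Take $\alpha=1$ and $\ell=\theta$. Then $\mu=\theta^{j+1}\le\ell$, $\mu/\sigma=\theta$, and $\Delta_1/\ell=\theta^{N-1}\le\theta$. Hence $\epsilon\le C(\theta+6\bar\tau\beta(\theta))$. ∎

### Proof of Corollary 1

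Apply Theorem 1(i) with $\ell=\Delta_\alpha^{\alpha/(\alpha+1)}$. Then $\Delta_\alpha\le\ell\le1$, $\beta(\ell)\le b\ell$ and $(\Delta_\alpha/\ell)^\alpha\le\ell$. ∎

### Proof of Corollary 2

Let $h$ be bounded, Borel and zero outside $X_{\rm safe}$. Approximate it in $L^1$ by bounded Lipschitz functions $h_j$. The maps $x\mapsto\int h_j\,d\mathcal T(\cdot\mid x,u)$ are continuous by Assumption 3, and they converge uniformly by Assumption 2. Hence $x\mapsto\int h\,d\mathcal T(\cdot\mid x,u)$ is continuous.

The recursions are monotone, so $v_k$ and $\underline v_k$ increase with $k$. By monotone convergence and finiteness of $U$, the limit $v_\infty:=\lim_kv_k$ is a fixed point of the exact recursion. Thus every $v_k(\cdot,z)$, and also $v_\infty(\cdot,z)$, is continuous on the compact set $X_{\rm safe}$. Dini's theorem gives $T_0$ with $p_\infty^*-p_{T_0}^*\le\varepsilon/2$ everywhere.

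By Theorem 1(ii), all sufficiently late abstractions have gap at most $\varepsilon/2$ for every $T\le T_0$. For $T\ge T_0$ they satisfy
$$p_T^*-\underline p_T\le p_\infty^*-\underline p_{T_0}\le\varepsilon.$$
Both assertions follow, the second by Proposition 1. ∎

### Proof of Theorem 2

The set $f(\rho^{-1}(s),u,c)$ has diameter at most $4L_f\eta$, and each point of its cluster is within $2\eta$ of it. Clusters therefore have diameter at most $(4L_f+4)\eta$. Coupling two elements of $\Gamma_{s,u}$ through the same cell $c$ gives $\phi_\infty\le(4L_f+4)\eta$. The two sufficient conditions follow from Corollary 1 with $\alpha=\infty$ and from Theorem 1(ii), respectively. For the number of states, intersect a cubic grid on the bounded set $X_{\rm abs}$ with the regions and the unsafe set. ∎

### Proof of Theorem 3

Let $X=\mathbb R$ and $f(x,u,w)=w$, with $w$ uniform on $[0,1]$. Let $X_{\rm safe}=[0,2]$, with regions $[0,1)$ and $r_{\rm goal}=[1,2]$. Take $\varphi=\square\mathfrak p_{\rm safe}\wedge\Diamond\mathfrak p_{\rm goal}$. On $[0,1)$ we have $\underline p_T=p_T^*=0$. If every ambiguity set contains a distribution that gives the goal mass $t$, then
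$$\operatorname{gap}(\mathcal U,\varphi,T)\ge1-(1-t)^T\ge\tfrac12\min\{1,Tt\}.\tag{6}$$
Partition $[0,2]$ and $W$ into intervals of length $2\eta=1/k$. Take them closed on the left and open on the right, except that the last one is closed.

For (i), choose $\varrho\in[4\eta,1]$, and let each ambiguity set consist of all distributions on $S$ within $\mathcal W_\alpha$-distance $\varrho$ of $P_W$. This abstraction is sound, and $\Delta_\alpha\le5\varrho/2$. Put $t:=(\varrho/2)^{\alpha/(\alpha+1)}$. Send $w$ to $\rho(1)$ if $w>1-t$, and to $\rho(w)$ otherwise. The displacement is at most $2\eta+t\mathbf 1_{w>1-t}$, which has $L^\alpha$ norm at most $2\eta+\varrho/2\le\varrho$. The resulting distribution is admissible and gives the goal mass $t\ge\Delta_\alpha^{\alpha/(\alpha+1)}/5$. Now apply (6).

For (ii), the last noise cell contains $1$, so its cluster contains a goal state. Apply (6) with $t=2\eta$. ∎

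### Proof of Theorem 4

The system stores a bit at scale $q^{-m}$, and the formula requires the controller to demonstrate that this bit is $+1$. Each phase of the demonstration reduces the claim to one about a bit stored at a scale $q$ times coarser. The design is modeled on interactive proofs with finite-state verifiers [16].

*Registers.* Let $\operatorname{sat}(t):=\max\{-1,\min\{1,t\}\}$. Let $\psi$ be the $12$-periodic function that equals $\operatorname{sat}$ on $[-5,5]$ and is affine on $[5,7]$. It is $1$-Lipschitz. To *write $t\in[-3,3]$ at depth $j\ge0$* in a coordinate means to set that coordinate to
$$q^{-j}(12I+\xi+t)\in[-5,12].$$
Here $I$ is uniform on $\{0,\dots,q^j-1\}$, and $\xi$ is independent and uniform on $[-2,2]$. The noise $q^{-j}(12I+\xi)$ has density at most $1/4$. Applying $\psi(q^j\,\cdot)$ to the coordinate returns $\operatorname{sat}(t+\xi)$. In particular, writing $\pm3$ returns exactly $\pm1$.

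*Dynamics.* Let $X=\mathbb R^5$, and let subscripts on $x$ denote coordinates. For a level $i\in\{1,\dots,m\}$, define the *claim*, *flag* and *coin* by
$$c:=\psi(q^ix_1),\qquad e:=\psi(q^{i-1}x_2),\qquad y:=\psi(q^{i-1}x_3).$$
The map $f_i$ updates the first three coordinates as follows, with $j:=\max\{i-2,0\}$.

| Action | Numbers written | Depths | New level $i'$ |
|---|---|---|---|
| draw | $(3c,\ 3e,\ c/q)$ | $(i,i-1,i-1)$ | $i$ |
| hold | $(3c,\ 3e,\ 3y)$ | $(i,i-1,i-1)$ | $i$ |
| report $\pm1$ | $(3c,\ 3\min\{e,\pm y\},\ 0)$ | $(i,i-1,i-1)$ | $i$ |
| next | $(3e,\ 3,\ 0)$ | $(i-1,j,j)$ | $i-1$ |

Number the five actions $u=0,\dots,4$. The fourth coordinate is set uniformly in $[2i',2i'+1]$, and the fifth uniformly in $[u,u+1]$. Each pair $(i,u)$ uses its own block of five noise coordinates. All noise coordinates are independent, and $W$ is the product of their supports.

Let $\pi_1,\dots,\pi_m$ be the piecewise affine partition of unity with $\pi_i=1$ on $[2i,2i+1]$, interpolated linearly between these intervals and constant beyond the first and last. Define
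$$f:=\sum_i\pi_i(x_4)f_i.$$

*Assumptions.* The first three coordinates of $f_i$ are $3$-Lipschitz in $x$, and the other two do not depend on $x$. For the draw, this uses the factor $1/q$ in $c/q$. Also $|f_i-f_{i+1}|\le(3\cdot17^2+3^2+1)^{1/2}=\sqrt{877}$. Hence $f$ is Lipschitz in $x$ with constant $3\sqrt3+\sqrt{877}<35$. It is $1$-Lipschitz in $w$.

At each $x$, some weight $\pi_i(x_4)$ is at least $1/2$. Conditioning on the other noise blocks shows that the transition density is at most $2^5\cdot4^{-3}<1$.

The map $f$ takes values in
$$X_{\rm safe}:=[-5,12]^3\times[0,2m+1]\times[0,5].$$
Divide this set into ten boxes, according to whether $x_1>0$ and which unit interval contains $x_5$. Give the boxes distinct labels. Almost surely, the label reveals the preceding action.

*Specification.* Put
$$Q:=\lceil8q^2\ln(8m)\rceil,\qquad H:=\lceil\log_2(8mQ)\rceil.$$
A *round* consists of one draw, $H$ holds and one report. A *phase* consists of $Q$ rounds followed by the action next. The formula $\varphi_{m,q}$ requires safety and three further conditions:

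- the actions revealed by the labels form $m$ consecutive phases;
- the reports in every phase have positive sum;
- the final state has $x_1>0$.

These conditions describe a finite set of traces of length $T_{m,q}+1$, where $T_{m,q}:=m(Q(H+2)+1)$. They are therefore expressible in LTL$_f$. For fixed $m$, $T_{m,q}=O(q^2\log q)$. A controller that departs from the prescribed pattern fails almost surely, so we may restrict attention to controllers that choose only the reports.

*One phase.* Suppose that a phase starts with $c\in\{\pm1\}$ and $e=1$. The claim stays fixed during its rounds. After a draw, the coin is $\operatorname{sat}(c/q+\xi)$. It has mass $(1\pm c/q)/4$ at $\pm1$ and constant density on $(-1,1)$.

A hold replaces $y$ by $\operatorname{sat}(3y+\xi)$. This transition fixes $\pm1$ and is symmetric under a change of sign, so the mean of the coin remains $c/(2q)$. From any $y$, a hold reaches $\{\pm1\}$ with probability at least $1/2$.

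Let $y^{(1)},\dots,y^{(Q)}$ be the coins at the times of the reports. Conditionally on the history before the phase, they are i.i.d., whatever reports are chosen. Call the phase *good* if all of them lie in $\{\pm1\}$ and $c\sum_ky^{(k)}>0$. By a union bound and Hoeffding's inequality, the phase fails to be good with probability at most
$$Q2^{-H}+\exp\big(-Q/(8q^2)\big)\le\frac1{4m}.$$

In a good phase, the flag ends at $+1$ if every report equals its coin, and at $-1$ otherwise. At a level $i\ge2$, the action next makes this flag the new claim and resets the flag to $1$. At level $1$, it produces $x_1>0$ exactly when the flag is $+1$.

*All phases.* Start at level $m$ with $e=1$ and $c\in\{\pm1\}$. Under every controller that follows the pattern, all phases are good with probability at least $3/4$.

If $c=+1$, truthful reports satisfy the formula on this event. If $c=-1$, a positive sum of reports in a good phase requires a false report, so the phase ends with flag $-1$. This repeats at every level, and the formula fails. Hence
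$$p^*_{T_{m,q}}\ge\tfrac34\ \text{ if }c=+1,\qquad p^*_{T_{m,q}}\le\tfrac14\ \text{ if }c=-1.\tag{7}$$

*Conclusion.* Consider the collinear safe points
$$x^{(k)}:=\big(q^{-m}(6k-3),\ 3q^{1-m},\ 0,\ 2m,\ 0\big),\qquad0\le k<2q^m.$$
They have level $m$, flag $1$ and alternating claims. By (7) and Proposition 1, the gap is at least $1/2$ whenever two consecutive points share a cell. A convex cell that contains any two of these points contains two consecutive ones. This proves (i).

For (ii), intersect the regions with the cubic grid of side $10q^{-m}$ anchored at the origin, and partition $W$ into cells of no larger diameter. The resulting SMDP has $\Delta_\infty=O(q^{-m})$ by Theorem 2, and $x^{(1)}$ and $x^{(2)}$ share a cell. The proposed bound would give $1/2\le O(q^{2-m\vartheta}\log q)$ as $q\to\infty$. This forces $\vartheta\le2/m$. ∎
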